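# Budgeted Bidding in Large Markets: Equilibrium without a Stability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget-constrained advertisers in ad exchanges must learn how to bid while their competitors are learning too. Balseiro and Gur showed that adaptive pacing has the best possible competitive ratio against arbitrary bids and forms an approximate Nash equilibrium in large markets. Their equilibrium theorem assumes independent values with bounded densities and a strongly monotone expenditure map. We remove these assumptions. We construct a strategy with the same optimal ratio that is an approximate Nash equilibrium, against fully informed dynamic deviations, in every market that satisfies their matching condition and has budget rates bounded away from zero. Values may be arbitrarily correlated across advertisers, and the required campaign length does not depend on the number of advertisers. The strategy uses an advertiser's own observations and one random number shared by all. We also prove that the shared number cannot be dropped: no common strategy with only private randomness, adaptive pacing included, has this equilibrium guarantee.

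**Keywords:** Repeated auctions, budget pacing, learning equilibrium, large markets, equilibrium selection, shared randomness

## 1 Introduction

An advertiser in an ad exchange spreads one budget over many second-price auctions, knowing little about her competitors. Balseiro and Gur (2019), henceforth BG, asked whether a single bidding strategy can protect her against arbitrary competition and also be an equilibrium when everybody uses it. They showed that adaptive pacing attains the optimal competitive ratio (BG Theorems 3.1 and 3.3) and is an approximate Nash equilibrium in large markets (BG Theorem 5.2). We use the numbering of their version of February 21, 2017. Three difficulties limit the reach of the equilibrium theorem.

**Stability.** BG Assumption 4.1 requires expected expenditures to be strongly monotone in the pacing multipliers. This is a joint condition on all advertisers, and none of them can check it alone. It forces a unique steady state, whereas second-price markets can have several.

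**Dependence.** The theorem needs values that are independent across advertisers. Advertisers who evaluate the same user will often have correlated values.

**Selection.** If there are several steady states, advertisers must settle on the same one. An advertiser with little direct effect on prices may still profit by influencing which one is chosen.

**Research questions.** (i) Is the large-market condition enough, without stability or independence, to reconcile equilibrium with the optimal competitive ratio? (ii) If so, what must advertisers have in common in order to coordinate?

### 1.1 Main contribution

**Equilibrium without stability.** For each integer $n\ge2$ we give a strategy $S_n$ with the optimal competitive ratio and an additive loss of order $\sqrt T$ (Theorem 3.2). It is a $7/n$-Nash equilibrium under the matching condition of BG once the number of advertisers $K$ and the horizon $T$ exceed a threshold that depends only on $n$ (Theorem 5.1). No relation between $K$ and $T$ is needed. The joint law of the bounded values is arbitrary.

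**Learning time independent of market size.** The matching condition implies that the possible competitive environments form a set whose metric entropy is bounded independently of $K$. As a consequence, a fixed schedule for averaging past observations passes close to a steady state within a bounded number of steps. Each step is insensitive to the bids of any one advertiser.

**Necessity of shared randomness.** Advertisers use one shared uniform random number to choose among steady states. Without it, no strategy common to all advertisers has the above guarantee, even for independent values with bounded densities (Theorem 5.2). In particular, BG Theorem 5.2 becomes false for adaptive pacing if monotonicity is simply deleted.

The generality has a cost. Our threshold is doubly exponential in a power of $n$, so $S_n$ settles what can be guaranteed but is not a practical substitute for adaptive pacing.

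### 1.2 Related work

**Pacing dynamics.** Second-price pacing equilibria can be multiple (Conitzer et al. 2022) and are PPAD-hard to compute (X. Chen et al. 2021). Gaitonde et al. (2022) obtain welfare and regret guarantees without convergence, but not an equilibrium. Afiouni and Kroer (2026) prove convergence under a diagonal dominance condition, which again implies uniqueness. Yang et al. (2026) show, under a complexity assumption, that efficient dynamics cannot give all bidders polynomially vanishing regret in general markets. They note that brute force becomes possible when the horizon is exponential in the number of bidders. Our horizon does not depend on that number, and we account for the competitors' reaction to a deviation.

**Strategic deviations.** Fikioris et al. (2026a) obtain an equilibrium when all values equal one. Fikioris et al. (2026b) bound the payoff from manipulating one pacing bidder by a Stackelberg value. Kearns et al. (2012) and Cummings et al. (2014) make equilibrium selection in large games insensitive to each player, using a mediator who collects types. We follow the same principle, with all information passing through the auctions.

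**Methods.** The parallel auctions model and the Lagrangian bound on deviations are from BG, and the mean-field viewpoint is from Balseiro et al. (2015). Z. Chen et al. (2022) showed that throttling can attain the optimal ratio. Testing candidate profiles by playing them goes back to Foster and Young (2006). Our search combines Schauder's compactness argument with Maurey's sampling lemma. Our agreement step combines distributed gradient descent (Nedić and Ozdaglar 2009) with correlated rounding in the spirit of Kleinberg and Tardos (2002). The impossibility proof uses interaction graphs (Graham and Méléard 1997) and a small amount of uniform competition, a device also used by Yang et al. (2026). Milionis et al. (2022) give topological obstructions for other game dynamics.

## 2 Incomplete information model

We use the parallel auctions model of BG, with the largest value normalized to one. There are $K$ advertisers, $T$ periods, and $M$ auctions in each period. Advertiser $k$ has budget $\rho_kT$, where $\rho_k\in(0,1]$.

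In period $t$, a value vector $(v_{k,t})_k\in[0,1]^K$ is drawn from a fixed joint law. Each advertiser $k$ is assigned to an auction $m_{k,t}$ drawn from a distribution $(\alpha_{k,m})_m$. A uniformly random priority order breaks ties. The value vector, the $K$ assignments and the order are independent of each other and over time.

In each auction the highest bidder wins and pays the highest competing bid, which is zero if she is alone. We write $d_{k,t}$ for the highest bid competing with $k$, $z_{k,t}$ for her payment, and $u_{k,t}$ for her value won minus her payment.

**Matching condition.** Let $a_{k,i}=\sum_m\alpha_{k,m}\alpha_{i,m}$ for $i\ne k$, and $a_{k,k}=0$. Call the market *$n$-regular* if
$$\rho_k\ge 1/n\quad\text{and}\quad K^{1/2}\|a_k\|_2\le n\qquad\text{for all }k.$$
Boundedness of $K^{1/2}\|a_k\|_2$ is BG Assumption 5.1(i). A lower bound on $\rho_k$ is also required by BG. By Cauchy–Schwarz, for all $e\in\mathbb R^K$,
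$$\sum_i a_{k,i}e_i\le n\Big(\frac1K\sum_i e_i^2\Big)^{1/2},\qquad \sum_i a_{k,i}\le n,\qquad a_{k,i}\le \frac n{\sqrt K}.\tag{1}$$

**Information structure.** An advertiser knows $T$ and her own $\rho_k$. She sees her value before bidding, and afterwards whether she won and what she paid. She may toss private coins. All advertisers see one *seed* $y$, uniform on $(0,1)$ and independent of everything else. BG allow randomized strategies; we make the sharing of $y$ an explicit assumption.

**Off-equilibrium performance.** The hindsight benchmark is
$$\pi^H_k=\max\Big\{\sum_{t\in I}(v_{k,t}-d_{k,t}):\ I\subseteq\{1,\dots,T\},\ \sum_{t\in I}d_{k,t}\le\rho_kT\Big\}.$$
BG Theorem 3.1 shows that, against arbitrary sequences, no strategy guarantees a fraction of $\pi_k^H$ larger than $\rho_k$ up to an additive $o(T)$.

**Equilibrium solution concept.** Let $\Pi_k$ denote expected total utility. The class $\mathcal B_k^{CI}$ contains all budget-feasible strategies that depend on the market primitives, the seed, the entire past, and all current values and assignments. A common strategy $S$ is an $\varepsilon$-Nash equilibrium if $\Pi_k^{\beta,S_{-k}}-\Pi_k^S\le\varepsilon T$ for all $k$ and all $\beta\in\mathcal B_k^{CI}$.

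## 3 Off-equilibrium performance guarantees

Fix an integer $n\ge2$ and set
$$J=n^2+n,\quad D=2J+2,\quad \eta=\frac1{12n^2},\quad \Lambda=\frac D\eta,\quad \delta=\frac{\eta^2}{32\Lambda n^4},\quad r=\Big(\frac{3Dn\Lambda}{\delta}\Big)^2.$$

### 3.1 A safe response to a forecast

Bidding at *level* $j\in\{0,\dots,J\}$ means bidding $jv/J$. A *plan* is a distribution on levels. The *throttle* is the plan that uses level $J$ with probability $\rho$ and level $0$ otherwise.

A *table* $p=(U^p_j,Z^p_j)_j\in\mathbb R^D$ lists a utility and a payment for each level. It is *proper* if its entries lie in $[0,1]$ and $Z_0^p=0$. For a plan $x$, let $U^p(x)$ and $Z^p(x)$ be the corresponding averages, and put
$$V(p)=\max\{U^p(x):Z^p(x)\le\rho\}.$$
We write $|\cdot|$ for the sup norm on tables, $|\cdot|_2$ for the Euclidean norm, and $\mathrm{tv}$ for total variation distance.

For a profile of plans $\mathbf x$, let $P_k(\mathbf x)$ be the proper table of expected one-period utilities and payments of $k$ when the others draw their levels independently from $\mathbf x$. Coupling the levels gives
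$$|P_k(\mathbf x)-P_k(\mathbf x')|\le\sum_i a_{k,i}\,\mathrm{tv}(x_i,x_i').\tag{2}$$

**Lemma 3.1. (Safe response)** *For each $\rho\in(0,1]$ there is a map $X_\rho$ from tables to plans such that:*

1. *$\mathrm{tv}(X_\rho(p),X_\rho(p'))\le\Lambda|p-p'|$, and $X_\rho(p)$ gives level $J$ probability at least $\rho/n$.*
2. *If $\rho\ge1/n$, $p'$ is proper and $|p-p'|\le\eta$, then $x=X_\rho(p)$ satisfies*
$$Z^{p'}(x)\le\rho,\qquad U^{p'}(x)\ge\rho U_J^{p'},\qquad U^{p'}(x)\ge V(p')-2/n.$$

We abbreviate $X_{\rho_i}$ to $X_i$.

### 3.2 The bidding strategy

Let $R=\exp(n^{O(1)})$ be the integer supplied by Lemma 4.1 below. It depends only on $n$. A *candidate* is a sequence $s=(I_1,\dots,I_l)$ with $0\le l\le R$ and $I_b\in\{0,\dots,b-1\}^r$. Its prefix of length $b$ is $s|b$. Order the candidates by length and then lexicographically, and let $N$ be their number. Set
$$\gamma=\frac{\delta}{6\cdot4^{n/\delta}N^3},\quad \ell=\frac1{\gamma\delta},\quad \zeta=\frac{\delta^2}{40N^3\ell(2n\Lambda)^{R+4}},\quad L=\zeta^{-6},\quad h=n\sqrt{T/\delta}.$$

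The strategy makes two kinds of measurement, each lasting $L$ periods.

- *A trial of plan $x$.* In each period, test a uniformly random level with probability $\zeta^2$, and otherwise draw the level from $x$. For each $j$, multiply the total utility and total payment in tests of level $j$ by $(J+1)/(\zeta^2L)$. Clip to $[0,1]$ and output the resulting table.
- *A poll with parameter $q\in[1/2,1]$.* In each period, bid $1$ with probability $q$ and $0$ otherwise. Output the number of periods in which a bid of $1$ won at price zero, divided by $qL$.

**Search-and-select strategy ($S_n$).**

1. *Search.* For each candidate $s=(I_1,\dots,I_l)$ in order, form the forecast $\hat p^s=\frac1r\sum_{b\in I_l}\hat P^{s|b}$, counting multiplicities. For the empty candidate use $\hat p^s=0$. Run a trial of $X_\rho(\hat p^s)$, call its output $\hat P^s$, and record $\hat e_s=|\hat P^s-\hat p^s|$.

2. *Agreement.* Start with $\hat w$ uniform on candidates, and repeat the following $\ell$ times. Run a poll with parameter $1/2$, with output $\hat H$. For each $s$, run a poll with parameter $1/2+\zeta\hat w_s$, with output $\hat H^s$. Put $\hat g_s=(\hat H-\hat H^s)/(2\zeta)$ and update
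$$\hat w\leftarrow \mathrm{Proj}\Big(\hat w-\gamma\hat e+\hat g-\big(\textstyle\sum_s\hat g_s\big)\hat w\Big),$$
where Proj is Euclidean projection onto the probability simplex.

3. *Selection.* Let $\hat s$ be the first candidate at which the cumulative sum of $\hat w$ reaches $y$. Run a trial of $X_\rho(\hat p^{\hat s})$, call its output $\hat P$, and set $\hat x=X_\rho(\hat P)$.

4. *Execution.* Draw each period's level $j_t$ from $\hat x$. Keep two accounts that start at zero and have increments
$$z_t-\rho\qquad\text{and}\qquad \rho\,u_t\mathbf 1\{j_t=J\}/\hat x(J)-u_t.$$
Once either account exceeds $h$, freeze both and use the throttle from then on.

If the remaining budget ever falls below $1$, stop, freeze the accounts, and bid $0$ until the end.

Steps 1–3 take $T_0=L(N+\ell(N+1)+1)$ periods, a number that depends only on $n$.

**Theorem 3.2. (Optimal competitive ratio)** *Let $\rho\in(0,1]$. Let values, competing bids and tie-breaking be chosen by an adversary who sees the seed and the past, but not the current coin. Under $S_n$,*
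$$\mathbb E\,\pi^H-\frac1\rho\,\mathbb E\sum_{t=1}^Tu_t\le\frac{3T_0+2h+n+2+\sqrt T}{\rho}.$$

For fixed $n$ the right side is $O(\sqrt T/\rho)$, so the ratio matches the lower bound of BG. The first account detects overspending. The second detects a shortfall against a $\rho$ fraction of the utility of truthful bidding.

## 4 Simultaneous learning and convergence

Throughout this section the market is $n$-regular and
$$\min\{K,T\}\ge\exp(\exp(n^c)),\tag{3}$$
where $c$ is a large absolute constant. The numbers $N,\ell,L,T_0$ are all at most $\exp\exp(n^{O(1)})$. We may therefore choose $c$ so that (3) implies the polynomial lower bound on $K$ used in Lemma 4.1, as well as
$$K\ge L,\qquad T_0+\lceil n(T_0+h+1)\rceil\le T/n^2.\tag{4}$$

### 4.1 A steady state candidate

For a vector $z$ of any dimension, write $\|z\|=|z|_2/\sqrt K$. Let $P(\mathbf x)=(P_k(\mathbf x))_k$.

**Lemma 4.1. (Few competitive environments)** *There is an integer $R=\exp(n^{O(1)})$, depending only on $n$, such that the range of $P$ does not contain $R+1$ points that are pairwise more than $\delta$ apart in $\|\cdot\|$.*

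We now define an *ideal run* of Steps 1–3, free of measurement error. For each candidate, let $p_i^s$ be the forecast formed from the earlier ideal tables $P_i^{s|b}$, and put
$$P_i^s=P_i\big((X_k(p_k^s))_k\big),\qquad e_{i,s}=|P_i^s-p_i^s|.$$
Let $\mathcal R_i$ be the random set of rivals of $i$ in one period, and put
$$c_{i,k}=\mathbb E\big[2^{-|\mathcal R_i|}\mathbf 1\{k\in\mathcal R_i\}\big].$$
These weights are symmetric, and $\sum_kc_{i,k}=\mathbb E[|\mathcal R_i|2^{-|\mathcal R_i|}]\le1/2$. Starting from uniform vectors, apply $\ell$ times the simultaneous update
$$w_i\leftarrow\mathrm{Proj}\Big(w_i-\gamma e_i+\sum_kc_{i,k}(w_k-w_i)\Big).\tag{5}$$
Let $s_i$ be the first candidate at which the cumulative sum of $w_i$ reaches $y$, and let $x_i^*=X_i(p_i^{s_i})$. The profile $\mathbf x^*$ depends only on the market and the seed.

**Lemma 4.2. (Approximate steady state)** $\ \mathbb E\frac1K\sum_i|P_i(\mathbf x^*)-p_i^{s_i}|\le5\delta.$

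The proof first uses Lemma 4.1 to find a candidate whose forecasts are nearly self-fulfilling. It then shows that (5) leads advertisers who meet each other to choose the same good candidate.

### 4.2 Convergence of plans

**Theorem 4.3. (Convergence under a unilateral deviation)** *Suppose all advertisers follow $S_n$, except possibly one advertiser $k$ who uses a strategy in $\mathcal B_k^{CI}$. Then $\mathbb E|\hat P_i-P_i(\mathbf x^*)|\le\delta$ for every compliant $i$, and*
$$\mathbb E\frac1K\sum_{i\text{ compliant}}\mathrm{tv}(\hat x_i,x_i^*)\le6\Lambda\delta.$$

Thus the deviator has almost no effect on the selected steady state, although she knows the seed from the start.

## 5 Approximate Nash equilibrium in dynamic strategies

**Theorem 5.1. (ε-Nash equilibrium without stability)** *There is an absolute constant $c$ such that, for every $n\ge2$ and every $n$-regular market satisfying (3),*
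$$\max_k\ \sup_{\beta\in\mathcal B_k^{CI}}\frac1T\Big(\Pi_k^{\beta,(S_n)_{-k}}-\Pi_k^{S_n}\Big)\le\frac7n.$$

Consider any sequence of markets with $K,T\to\infty$ that satisfies BG Assumption 5.1(i) and has budget rates bounded away from zero. Take $n=\lfloor(\log\log\min\{K,T\})^{1/c}\rfloor$, or let $n\to\infty$ more slowly. The incentive to deviate then vanishes, and by (4) the additive term in Theorem 3.2 is $o(T)$. This gives the conclusions of BG Theorems 3.3 and 5.2 without monotonicity, independence or densities.

The main point of the proof is to rule out a cascade. Advertisers with poor forecasts may switch to the throttle, which changes prices and could make others switch. We show that such advertisers are too few to make anyone else's plan unsafe.

We next show that the seed is needed. Call a budget-feasible strategy *private* if it is the same for all advertisers and computes a bid in $[0,1]$ from $K$, $M$, $T$, the advertiser's own $\rho_k$, her own values, bids and outcomes, and independent private coins. Adaptive pacing with common tuning parameters is private. So is $S_n$ with the seed replaced by a constant.

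**Theorem 5.2. (Private randomness is not enough)** *There are $\varepsilon_0>0$ and $T^*$ such that, for every $T\ge T^*$, the following holds for infinitely many $K$. For every private strategy there is a market with $K$ advertisers in which, when all use that strategy, some advertiser gains at least $\varepsilon_0T$ by deviating. In this market values are independent with densities at most $10$, $\min_k\rho_k\ge9\cdot10^{-5}$, and $K^{1/2}\max_k\|a_k\|_2\le1$.*

When $K$ is large, private coins average out, so average bids depend continuously on the composition of the market. We construct markets whose steady states admit no continuous selection.

## 6 Concluding remarks

**Summary of results.** Under the matching condition of BG, the optimal competitive ratio is compatible with approximate equilibrium for every joint law of values. One shared random number suffices, and private randomness does not.

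**Market design implications.** A platform can support such an equilibrium by announcing an accuracy level and a seed, without collecting values or budgets. Two questions remain open. One is how far the threshold (3) can be reduced. The other is whether the seed can be dispensed with when $T$ is large relative to $K$, a regime that Theorem 5.2 does not address.

## A Proofs of main results

### A.1 Proof of Theorem 3.2

Since $\pi^H\le\sum_t(v_t-d_t)^+$, it suffices to bound $\mathbb E\sum_t\xi_t$, where $\xi_t=\rho(v_t-d_t)^+-u_t$. Level $J$ earns exactly $(v_t-d_t)^+$, and every level earns at least zero. The mode of the strategy in period $t$ is determined by the past, so we can treat the modes separately.

Steps 1–3 contribute at most $2T_0$. While $\hat x$ is in use, $\xi_t$ has the same conditional mean as the increment of the second account. That increment is at most $n$ by Lemma 3.1, so the account never exceeds $h+n$. These periods therefore contribute at most $h+n$ in expectation. Under the throttle, $\xi_t$ has nonpositive conditional mean.

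Suppose the strategy stops after period $\tau<T$. Then $\sum_{t\le\tau}z_t>\rho T-1$, so the remaining periods contribute at most
$$\rho(T-\tau)\le1+\sum_{t\le\tau}(z_t-\rho)\le1+T_0+(h+1)+\Big|\sum_{t\text{ throttled}}(\mathbf 1\{j_t=J\}-\rho)\Big|.$$
The last sum is a martingale with second moment at most $T$. Adding the contributions and dividing by $\rho$ gives the result. ∎

### A.2 Proof of Theorem 4.3

By (4), no compliant advertiser stops during Steps 1–3. For the deviator $k$, define every hatted quantity to equal its ideal counterpart. Put
$$\sigma=4D^2\zeta^2,\qquad C=(2n\Lambda)^{R+2},\qquad \Delta=C\zeta^2,\qquad \chi=(6N\ell C\zeta)^{1/2}.$$
The choice of $\zeta$ gives $\sigma\le\Delta\le\chi$ and $5n\Lambda N\chi\le\delta$.

**Step 1: one measurement.** Condition on the history at the start of a trial, and let $\mathbf x$ be the profile of plans on trial. Compare with the block in which $k$ also runs the trial of her plan and all other draws are unchanged. Compliant bids within a block do not react to outcomes. The outcome of a compliant $i$ therefore differs only in periods when she meets $k$. This changes each entry of her output by at most $a_{i,k}\le n\zeta^3$ in expectation.

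In the comparison block, each unclipped entry is an average of $L$ i.i.d. terms with variance at most $D/\zeta^2$. By (2), its mean is within $n\zeta^2$ of the corresponding entry of $P_i(\mathbf x)$. Hence the output differs from $P_i(\mathbf x)$, in expected sup norm, by at most
$$D(n\zeta^3+n\zeta^2+\sqrt D\,\zeta^2)\le\sigma.$$
In the same way, a poll with parameter profile $q$ estimates
$$H_i(q):=\mathbb E\prod_{i'\in\mathcal R_i}(1-q_{i'})=\sum_m\alpha_{i,m}\prod_{i'\ne i}(1-\alpha_{i',m}q_{i'})\tag{6}$$
with expected error at most $a_{i,k}+\sqrt{2/L}\le\sigma$.

**Step 2: search.** Let $\Delta_l$ be the maximum of $\mathbb E|\hat P_i^s-P_i^s|$ over all advertisers and all candidates of length at most $l$. Forecasts are averages of earlier tables. Lemma 3.1, (1) and (2) therefore give $\Delta_0\le\sigma$ and $\Delta_l\le\sigma+n\Lambda\Delta_{l-1}$. Thus $\Delta_R\le(2n\Lambda)^R\sigma\le\Delta$. Each forecast has expected error at most $\Delta$, and each $\hat e_{i,s}$ at most $2\Delta$.

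**Step 3: agreement.** For numbers $\omega_1,\dots,\omega_b\in[0,1]$,
$$0\le2\zeta\sum_l\omega_l-\Big(1-\prod_l(1-2\zeta\omega_l)\Big)\le4\zeta^2\binom b2.$$
Since $2^{-b}\binom b2\le3/8$, it follows from (6) that for every $\omega\in[0,1]^K$,
$$\Big|\frac{H_i(\frac12\mathbf 1)-H_i(\frac12\mathbf 1+\zeta\omega)}{2\zeta}-\sum_{i'}c_{i,i'}\omega_{i'}\Big|\le\zeta.$$
So $\hat g_{i,s}$ estimates $\sum_{i'}c_{i,i'}\hat w_{i',s}$ with expected error at most $\zeta+\sigma/\zeta$. Summed over $s$, these targets equal $\sum_{i'}c_{i,i'}$. The actual update thus differs from (5), applied to $\hat w$, by at most
$$2N(\Delta+\zeta+\sigma/\zeta)\le6NC\zeta$$
in expected Euclidean norm.

Update (5) consists of a convex combination across advertisers, a translation and a projection. It does not increase $\max_i\mathbb E|\hat w_i-w_i|_2$. After $\ell$ iterations this quantity is at most $\chi^2$.

**Step 4: selection.** If $\hat s_i\ne s_i$, then either $y$ is within $\chi$ of a cumulative sum of $w_i$, or $\sqrt N|\hat w_i-w_i|_2>\chi$. The vector $w_i$ is deterministic, so Markov's inequality gives
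$$\mathbb P(\hat s_i\ne s_i)\le2N\chi+\sqrt N\chi\le3N\chi.$$
Therefore $\mathbb E|\hat p_i^{\hat s_i}-p_i^{s_i}|\le3N\chi+N\Delta$. Applying Step 1 to the last trial,
$$\mathbb E|\hat P_i-P_i(\mathbf x^*)|\le\sigma+n\Lambda(3N\chi+N\Delta)\le5n\Lambda N\chi\le\delta.$$
Finally, $\mathrm{tv}(\hat x_i,x_i^*)\le\Lambda|\hat P_i-p_i^{s_i}|$, and Lemma 4.2 gives the second claim. ∎

### A.3 Proof of Theorem 5.1

Steps 1 and 2 apply whether or not $k$ deviates. Let $\mathcal F_t$ contain the seed and everything that occurred through period $t$. Put $T_1=T-\lceil n(T_0+h+1)\rceil$. By (4), at most $T/n^2$ periods lie outside $(T_0,T_1]$.

**Step 1: exceptional advertisers.** For $t>T_0$, call $i$ *on plan* if she is compliant and uses $\hat x_i$ in period $t$. Let $\epsilon_{i,t}=\mathrm{tv}(\hat x_i,x_i^*)$ if $i$ is on plan, and $\epsilon_{i,t}=1$ otherwise. Let $\Theta_t=\frac1K\sum_i\epsilon_{i,t}$. These quantities are $\mathcal F_{t-1}$-measurable.

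For compliant $i$, let $P_{i,t}$ be her proper table in period $t$, conditional on $\mathcal F_{t-1}$. Couple the levels of advertisers on plan with draws from $\mathbf x^*$. By (1), the rival bids faced by any given advertiser then differ from those under $\mathbf x^*$ with conditional probability at most $n\sqrt{\Theta_t}$. In particular,
$$|P_{i,t}-P_i(\mathbf x^*)|\le n\sqrt{\Theta_t}.\tag{7}$$

Decompose each account into a martingale and the sum of its conditional mean increments. Increments have absolute value at most $n$. By Kolmogorov's inequality, each martingale ever exceeds $h$ with probability at most $n^2T/h^2=\delta$.

Let $\mathcal E$ contain the deviator, if any, and every compliant $i$ for whom $|\hat P_i-P_i(\mathbf x^*)|>\eta/2$ or one of the two martingales ever exceeds $h$. For compliant $i$, Theorem 4.3 gives $\mathbb P(i\in\mathcal E)\le2\delta/\eta+2\delta\le\Lambda\delta$. Define
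$$\Theta=\frac1K\Big(|\mathcal E|+\sum_{i\notin\mathcal E}\mathrm{tv}(\hat x_i,x_i^*)\Big),\qquad \mathcal G=\{n\sqrt\Theta\le\eta/2\}.$$
Then $\mathbb E\Theta\le1/K+7\Lambda\delta\le8\Lambda\delta$, and so
$$\mathbb P(\mathcal G^c)\le32\Lambda\delta n^2/\eta^2=n^{-2}.$$

**Step 2: there is no cascade.** We claim that on $\mathcal G$, every $i\notin\mathcal E$ is on plan throughout $(T_0,T_1]$. This holds in period $T_0+1$. Suppose it holds through period $t<T_1$.

Then $\Theta_{t'}\le\Theta$ for $T_0<t'\le t$. By (7), $|P_{i,t'}-\hat P_i|\le\eta$ for every $i\notin\mathcal E$. Lemma 3.1 now shows that both of her accounts had nonpositive conditional mean increments in these periods. Each account is at most its martingale, hence at most $h$. Her total spending is at most $T_0+\rho_it+h\le\rho_iT-1$. She is therefore on plan in period $t+1$, which proves the claim.

In particular, $\mathcal G$ is contained in the $\mathcal F_{t-1}$-measurable event $\mathcal G_t=\{n\sqrt{\Theta_t}\le\eta/2\}$ for each $t\in(T_0,T_1]$.

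**Step 3: the payoff from complying.** Let $p=P_k(\mathbf x^*)$ and $V=V(p)\in[0,1]$, computed with $\rho=\rho_k$. Suppose nobody deviates, and fix $t\in(T_0,T_1]$.

Consider the event that $\mathcal G_t$ holds, $k$ is on plan, and $|\hat P_k-p|\le\eta/2$. It is $\mathcal F_{t-1}$-measurable and contains $\mathcal G\cap\{k\notin\mathcal E\}$. On this event, Lemma 3.1 applied with $p'=p$, together with (7), gives
$$\mathbb E[u_{k,t}\mid\mathcal F_{t-1}]\ge V-2/n-\eta/2.$$
Off this event, $u_{k,t}\ge0$. Hence
$$\mathbb Eu_{k,t}\ge\mathbb EV-2/n-\eta/2-n^{-2}-\Lambda\delta\ge\mathbb EV-3/n.$$
Utility in every other period is at least $-1$, so
$$\Pi_k^{S_n}/T\ge\mathbb EV-3/n-2/n^2\ge\mathbb EV-4/n.\tag{8}$$

**Step 4: the payoff from deviating.** By linear programming duality there is $\mu\ge0$, depending on the seed, with
$$V=\mu\rho_k+\max_j(U_j^p-\mu Z_j^p).$$
Level $0$ shows that the maximum is nonnegative, so $\mu\le n$.

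Take $j=\lfloor J/(1+\mu)\rfloor$. When level $j$ wins, $u-\mu z=(v-(1+\mu)d)^+$. When it loses, $d\ge jv/J$, so $(v-(1+\mu)d)^+\le(1+\mu)/J\le1/n$. Under $\mathbf x^*$, therefore,
$$\mu\rho_k+\mathbb E[(v_k-(1+\mu)d_k)^+\mid y]\le V+1/n.$$

Any budget-feasible deviation satisfies, on every path,
$$\sum_tu_{k,t}\le\mu\rho_kT+\sum_t(v_{k,t}-(1+\mu)d_{k,t})^+.$$
Each summand on the right lies in $[0,1]$. By the coupling in Step 1, its conditional mean on $\mathcal G_t$ is within $\eta/2$ of its mean under $\mathbf x^*$. Thus
$$\Pi_k^{\beta,(S_n)_{-k}}/T\le\mathbb EV+1/n+\eta/2+2/n^2\le\mathbb EV+3/n.$$
The number $\mathbb EV$ does not depend on $\beta$. Comparing with (8) completes the proof. ∎

### A.4 Proof of Theorem 5.2

**Worst-case instance.** Let $\kappa=10^{-3}$, and let $M$ be a multiple of $10^6$. There are three kinds of advertisers.

- There are $M/2$ *specialists*, each always assigned to her own separate auction. A specialist's value is uniform on $[0,1/16]$ (low) or on $[0.9,1]$ (high), with equal probabilities.
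- There are $\kappa M$ *generalists*, assigned uniformly at random, with values uniform on $[0.2,0.3]$.
- There are $\kappa^2M$ *background advertisers*, assigned uniformly at random, with values uniform on $[0,1]$ and $\rho=1$.

For $f=(f_1,f_2)\in[0,1]^2$, a fraction $f_1$ of specialists and $f_2$ of generalists are *rich*, with $\rho=1$. The others are *poor*, with $\rho_S=3\kappa/32$ and $\rho_G=3/512$ respectively. Round the counts, by at most one, so that all five classes are nonempty. Since $a_{k,i}\le1/M$ and $K\le M$, these markets have the stated properties.

**Step 1: the limit as $M\to\infty$.** Fix $T$ and a private strategy, and define a limit model as follows. In every period an advertiser meets Poisson($\kappa$) generalists and Poisson($\kappa^2$) background advertisers. If she is not a specialist, she also meets a specialist with probability $1/2$. Rival specialists and generalists are rich independently with probabilities $f_1$ and $f_2$. Each rival arrives with an independent history generated by the same rule.

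Fix an advertiser $k$ in the finite market. Let $\mathcal A_T=\{k\}$, and let $\mathcal A_{t-1}$ consist of $\mathcal A_t$ and the period-$t$ rivals of its members. The payoff of $k$ is determined by the meetings so uncovered and by the classes, values, coins and priorities of the participants. This also holds if $k$ deviates to a strategy that uses only her own history.

The set $\mathcal A_t$ depends only on assignments after period $t$. Given $|\mathcal A_t|\le b$, its members occupy distinct auctions in period $t$, except with probability at most $b^2/M$. The numbers of new advertisers of each class in those auctions converge in total variation to the independent counts of the limit model. This is the Poisson limit for multinomial counts, together with the sampling of boundedly many auctions without replacement, and it is uniform in $f$.

The limit tree is almost surely finite, and the law of its size does not depend on $f$. Hence the uncovered structure converges in total variation. Average payoffs in the finite and limit models therefore differ by $o(1)$, uniformly over $f$, private strategies and such deviations.

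Suppose the theorem is false. Then there is a sequence of horizons $T\to\infty$, with a private strategy for each, whose per-period gain from such deviations in the limit model tends to zero uniformly over $f$ and the five classes. We work in the limit model along this sequence. A bar denotes an expectation averaged over periods.

**Step 2: near-optimality of bids.** Fix a class, with rate $\rho$. Its competing bids $d_t$ are independent over time and independent of the advertiser's own values and strategy. Let $\mu$ minimize
$$\Psi(\mu)=\mu\rho+\overline{(v-(1+\mu)d)^+}$$
over $\mu\ge0$. Then $\mu\le1/\rho$. Put $\theta=1/(1+\mu)$.

Values have densities, so $\Psi'(\mu)=\rho-\overline{d\,\mathbf 1\{\theta v>d\}}$. Optimality gives $\Psi'(\mu)\ge0$ and $\mu\Psi'(\mu)=0$. If $\rho=1$ we may take $\theta=1$. Without the budget constraint, bidding $\theta v$ has average payment at most $\rho$ and average utility $\Psi(\mu)$.

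Consider bidding $\theta v$ with probability $1-T^{-1/4}$ and zero otherwise, and stopping if the remaining budget falls below $1$. By Chebyshev's inequality, stopping has probability $o(1)$. This deviation earns at least $\Psi(\mu)-o(1)$ per period, so the prescribed strategy does too.

For the prescribed strategy define
$$\lambda_t=(\theta v_t-d_t)^+-\mathbf 1\{\text{win}\}(\theta v_t-d_t)\ge0.$$
Then $\Psi(\mu)-\bar u=(1+\mu)\bar\lambda+\mu(\rho-\bar z)$. Both terms on the right are nonnegative, so
$$\bar\lambda\to0,\qquad \bar z\le\rho,\qquad \mu(\rho-\bar z)\to0.\tag{9}$$

**Step 3: bids are close to $\theta v$.** For every class, the only rival in a given period is a background advertiser with probability at least $p_0=\frac12\kappa^2e^{-\kappa-\kappa^2}$. Let $F_t$ be the distribution function of a background advertiser's bid in period $t$, and let $\omega_t=\sup_{x\in[0,1]}|F_t(x)-x|$.

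Suppose $F_t(x)\ge x+2a$ with $a>0$. Then a background advertiser has $b_t\le x$ and $v_t>x+a$ with probability at least $a$. If two such advertisers meet alone, the loser has $\lambda_t\ge a$. Suppose instead that $F_t(x)\le x-2a$. Then she has $b_t>x$ and $v_t\le x-a$ with probability at least $a$. If two such advertisers meet alone, the winner has $\lambda_t\ge a$. In both cases symmetry gives $\mathbb E\lambda_t\ge p_0a^3/2$ for the background class. Thus $\omega_t^3\le16\,\mathbb E\lambda_t/p_0$, and $\bar\omega\to0$.

Now take any class. If the only rival bids strictly between $b_t$ and $(b_t+\theta v_t)/2$, then $\lambda_t\ge|b_t-\theta v_t|/2$. A background bid lies in this interval with probability at least $|b_t-\theta v_t|/2-2\omega_t$. Hence
$$\mathbb E\lambda_t\ge p_0\big(\mathbb E(b_t-\theta v_t)^2/4-\omega_t\big),$$
and $\overline{(b-\theta v)^2}\to0$, uniformly in $f$.

Let $Y_S^T(f)$ and $Y_G^T(f)$ be the ratios $\bar b/\mathbb Ev$ for poor specialists and poor generalists. Take any sequence of points $f^T$. Pass to a subsequence on which $f^T\to f$ and the multipliers of the two poor classes converge, to $\theta_S,\theta_G>0$. Then $(Y_S^T,Y_G^T)(f^T)\to(\theta_S,\theta_G)$.

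The limiting bids $\theta v$ almost surely have no ties, so average payments converge as well. By (9), $(\theta_S,\theta_G)$ is a *steady state* at $f$ in the following sense. When the poor classes use these multipliers and everyone else bids truthfully, each poor class pays at most its $\rho$ in expectation, with equality if its multiplier is below one.

**Step 4: properties of steady states.**

(a) *If $f_2=0$ and $\theta_G\le1/3$, then $\theta_S=1$.* A specialist pays at most the sum of her rivals' bids. This has mean at most $\kappa/12+\kappa^2<\rho_S$.

(b) *If $f_1=1$ or $\theta_S=1$, then $\theta_G<1/3$.* Otherwise a poor generalist bids at least $1/15$ and beats every low specialist. She then pays at least $e^{-\kappa-\kappa^2}/128>\rho_G$.

(c) *If $f_1=0$ and $\theta_S=1/3$, then $\theta_G=1$.* A generalist almost surely loses to a high specialist. She therefore pays at most $1/384+\kappa+\kappa^2<\rho_G$.

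(d) *If $f_2=1$ or $\theta_G=1$, then $\theta_S<1/3$.* Otherwise a poor specialist with a high value almost surely beats every generalist. She then pays at least $\kappa e^{-\kappa-\kappa^2}/8>\rho_S$.

**Step 5: putting everything together.** For fixed $T$, the functions $Y_S^T$ and $Y_G^T$ are continuous in $f$. Indeed, given the finite tree of meetings and kinds, an expected bid is a polynomial in $f$ with values in $[0,1]$, and dominated convergence applies.

By (a) and (b), no steady state with $f_2=0$ has $\theta_G=1/3$, and every steady state at $(1,0)$ has $\theta_G<1/3$. Step 3 then shows that for all large $T$ in our sequence, $Y_G^T(1,0)<1/3$ and $Y_G^T(f_1,0)\ne1/3$ for every $f_1$. By continuity, $Y_G^T(0,0)<1/3$. The same argument with (c) and (d) gives $Y_S^T(0,0)<1/3$.

A subsequential limit is thus a steady state at $(0,0)$ with $\theta_S,\theta_G\le1/3$. This contradicts (a). ∎

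## B Proofs of key lemmas

**Proof of Lemma 3.1.** Let $x^0$ be the throttle. Let $b(p)$ be the lexicographically first maximizer of $U^p(x)$ among plans with
$$Z^p(x)\le\rho-2\eta,\qquad U^p(x)\ge\rho U_J^p+4\eta,$$
and let $b(p)=x^0$ if there is no such plan. This map is semialgebraic, hence measurable. With $\xi$ uniform on $[-\eta,\eta]^D$, define
$$X_\rho(p)=\tfrac1nx^0+(1-\tfrac1n)\,\mathbb E\,b(p+\xi).$$
The laws of $p+\xi$ and $p'+\xi$ are at total variation distance at most $D|p-p'|/(2\eta)$. This proves part 1.

For part 2, take any $p$ within $2\eta$ of the proper table $p'$. Both $x^0$ and $b(p)$ satisfy $Z^{p'}\le\rho$ and $U^{p'}\ge\rho U_J^{p'}$. These inequalities are preserved by mixing.

Let $x'$ be a plan attaining $V(p')$, mixed with weight $4\eta/\rho\le1$ on level $0$. Then $Z^p(x')\le\rho-2\eta$ and $U^{p'}(x')\ge V(p')-4\eta n$. There are two cases.

- If the program defining $b(p)$ is feasible, then $U^p(b(p))\ge U^p(x')$, whether or not $x'$ satisfies the second constraint. So $U^{p'}(b(p))\ge U^{p'}(x')-4\eta$.
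- If it is infeasible, then $U^p(x')<\rho U_J^p+4\eta$. So $U^{p'}(x')\le\rho U_J^{p'}+8\eta\le U^{p'}(x^0)+8\eta$.

In both cases $U^{p'}(b(p))\ge V(p')-12\eta n=V(p')-1/n$. Mixing with $x^0$ loses at most another $1/n$. ∎

**Proof of Lemma 4.1.** For a bounded set $\mathcal S$ and a standard Gaussian vector $G$, let
$$\mathsf w(\mathcal S)=K^{-1/2}\,\mathbb E\sup_{z\in\mathcal S}\langle G,z\rangle.$$
We use two standard facts (Vershynin 2018, Theorems 7.2.11 and 7.4.1). By the Sudakov–Fernique inequality, Euclidean 1-Lipschitz maps do not increase $\mathsf w$. By Sudakov's minoration, a set with $m$ points pairwise at least $u$ apart in $\|\cdot\|$ has $\mathsf w\ge c_0u\sqrt{\log m}$, where $c_0>0$ is absolute.

Call a map *$(e,W)$-simple* if it is uniformly within $e$, in $\|\cdot\|$, of a map whose range has $\mathsf w\le W$. Both parameters add under sums, differences and concatenation of outputs. They are preserved by convex combinations, by precomposition, and by multiplying coordinates by constants in $[0,1]$. Set
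$$Q=(16Dn/\delta)^2,\qquad \lambda=\frac{\delta}{48D(Q+1)},\qquad \tau=\lambda^2/2.$$
Condition (3) ensures $K\ge n^2/\tau^4$, so $a_{k,i}\le\tau^2$ for all $k,i$.

*Step 1: the map $H$ in (6) is $(3\lambda,4n/\lambda)$-simple on $[0,1]^K$.* Write the matrix $\alpha$ as $A+A'$, where $A'$ keeps the entries larger than $\tau$. Two such entries in one column would give $a_{k,i}>\tau^2$. The rows of $A'$ therefore have disjoint supports, and its operator norm is at most one.

Let $g_m(q)=1-\prod_i(1-\alpha_{i,m}q_i)$. Then $0\le g_m\le1$ and $\sum_mg_m\le K$, so $\|g(q)\|\le1$.

If $\alpha_{k,m}\le\tau$, the product $\prod_{i\ne k}(1-\alpha_{i,m}q_i)$ is within $\tau$ of $1-g_m(q)$. If $\alpha_{k,m}>\tau$, it equals $\prod_i(1-A_{i,m}q_i)$. With $z=(A^\top q)_m$, this lies between $e^{-(1+\tau)z}$ and $e^{-z}$, so it is within $\tau$ of $e^{-z}$. Hence $H(q)$ is within $\tau$, in each coordinate, of
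$$A\mathbf 1-Ag(q)+A'\exp(-A^\top q),$$
where the exponential acts coordinatewise.

Obtain $A_0$ from $A$ by setting to zero all singular values that are at most $\lambda$. Then $H(q)$ is within $\tau+2\lambda\le3\lambda$ in $\|\cdot\|$ of
$$A\mathbf 1-A_0g(q)+A'\exp\big(-(A_0^\top q)^+\big).$$
The image of $\{\|z\|\le1\}$ under $A_0$ or $A_0^\top$ has $\mathsf w$ at most the Frobenius norm $\|A_0\|_F$. The map $z\mapsto A'\exp(-z^+)$ is 1-Lipschitz. The range of the displayed map therefore has $\mathsf w\le2\|A_0\|_F$.

The diagonal entries of $AA^\top$ lie in $[0,\tau]$. Its off-diagonal part has squared Frobenius norm at most $\sum_k\|a_k\|_2^2\le n^2$. By Weyl's inequality, if the $l$th largest singular value $\varsigma$ of $A$ exceeds $\lambda$, then the $l$th largest eigenvalue of the off-diagonal part is at least $\varsigma^2-\tau\ge\lambda\varsigma/2$. Summing squares gives $\|A_0\|_F\le2n/\lambda$.

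*Step 2: fixed values and priorities.* Condition on the value vector and the priority order, and fix a level $j$. Order all pairs (advertiser, level) by bid, then priority, then level. Add a least element $\bot$, with bid zero, to represent having no rival. Let $o_i$ be the pair drawn by $i$, and let $o_k^*$ be the highest pair among the rivals of $k$.

The conditional expected utility of $k$ at level $j$ is $\mathbb E\phi_k(o_k^*)$, where
$$\phi_k(o)=(v_k-\mathrm{bid}(o))\mathbf 1\{o<(k,j)\}.$$
Her expected value won has the same form, with $\phi_k(o)=v_k\mathbf 1\{o<(k,j)\}$. In either case $\phi_k$ is nonincreasing with values in $[0,1]$.

Let $\bar\phi=\frac1K\sum_k\phi_k$. The level sets of $\lfloor Q\bar\phi\rfloor$ divide the ordered set into at most $Q+1$ intervals. Let $\tilde\phi_k(o)$ be the value of $\phi_k$ at the least element of the interval containing $o$, and put $\psi_k=\tilde\phi_k-\phi_k$. Then $0\le\psi_k\le1$, $\psi_k(\bot)=0$, and $\frac1K\sum_k\psi_k(o)\le1/Q$ for every $o$.

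Levels are independent of assignments, so (1) gives
$$\big(\mathbb E\psi_k(o_k^*)\big)^2\le\Big(\sum_ia_{k,i}\,\mathbb E\psi_k(o_i)\Big)^2\le\frac{n^2}K\sum_i\mathbb E\psi_k(o_i).$$
Averaging over $k$ shows that replacing $\phi$ by $\tilde\phi$ costs at most $n/\sqrt Q$ in $\|\cdot\|$.

Let $O_b$ be the union of the lowest $b$ intervals. Then $\tilde\phi_k=\sum_b\nu_{k,b}\mathbf 1_{O_b}$ for constants $\nu_{k,b}\in[0,1]$ that do not depend on the plans. With $q_i^b=\mathbb P(o_i\notin O_b)$,
$$\mathbb E\tilde\phi_k(o_k^*)=\sum_b\nu_{k,b}H_k(q^b).$$
By Step 1, the map $\mathbf x\mapsto(\mathbb E\phi_k(o_k^*))_k$ is $(e,W)$-simple, with
$$e=n/\sqrt Q+3\lambda(Q+1)=\frac\delta{8D},\qquad W=4n(Q+1)/\lambda.$$

*Step 3: averaging.* The maps in Step 2 form a bounded subset of a finite-dimensional space of polynomial maps of $\mathbf x$. Their expectation over values and priorities is therefore a finite convex combination of them, and is again $(e,W)$-simple. Payment equals value won minus utility. Concatenating the $D$ entries shows that $P$ is $(\delta/4,2DW)$-simple.

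If $m$ points in the range of $P$ are pairwise more than $\delta$ apart, their approximants are pairwise more than $\delta/2$ apart. Sudakov's minoration gives $\log m\le(4DW/(c_0\delta))^2$. Take $R=\lceil\exp((4DW/(c_0\delta))^2)\rceil$. ∎

**Proof of Lemma 4.2.**

*Step 1: some candidate is good.* For a profile of tables $p$, let $\Phi(p)=P((X_i(p_i))_i)$. By Lemma 3.1, (1) and (2), $\Phi$ is Lipschitz in $\|\cdot\|$ with constant $\Lambda'=\sqrt D\,n\Lambda$.

We build a candidate one entry at a time. Start with $z^0=\Phi(0)$. Suppose that the prefixes built so far have ideal table profiles $z^0,\dots,z^{l-1}$. Let $\mathcal C$ be their convex hull. By Brouwer's theorem, some $p^\circ\in\mathcal C$ is the point of $\mathcal C$ nearest to $\Phi(p^\circ)$.

Sample $r$ of the points $z^b$ independently, using convex weights that represent $p^\circ$. Since $\|z^b\|^2\le D$, their average has mean squared distance at most $D/r$ from $p^\circ$. So some $I_l\in\{0,\dots,l-1\}^r$ gives an average $p$ with
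$$\|p-p^\circ\|\le\sqrt{D/r}=\delta/(3\Lambda').$$
Append $I_l$ to the candidate. Its ideal forecast is $p$, and we put $z^l=\Phi(p)$.

By Lemma 4.1, for some $l\le R$ the point $z^l$ is within $\delta$ of an earlier $z^b$. At that step,
$$\|\Phi(p^\circ)-p^\circ\|\le\|\Phi(p^\circ)-z^b\|\le\delta+\delta/3.$$
Hence $\|\Phi(p)-p\|\le2\delta$. The resulting candidate $s^\circ$ satisfies $\frac1K\sum_ie_{i,s^\circ}\le2\delta$.

*Step 2: the agreement iteration.* Update (5) is projected gradient descent with unit step for the convex function
$$\Gamma(w)=\gamma\sum_i\langle w_i,e_i\rangle+\frac14\sum_{i,k}c_{i,k}|w_i-w_k|_2^2.$$
Its Hessian is a graph Laplacian with weighted degrees at most $1/2$, so its gradient is 1-Lipschitz. For such a function, $\ell$ steps leave an optimality gap of at most $|w^0-w^{\rm opt}|_2^2/(2\ell)$ (Beck and Teboulle 2009, Theorem 3.1). Here this is at most $K/\ell=K\gamma\delta$.

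Putting all weight on $s^\circ$ gives $\Gamma\le2K\gamma\delta$. The final iterate therefore has $\Gamma\le3K\gamma\delta$, and so
$$\frac1K\sum_i\langle w_i,e_i\rangle\le3\delta,\qquad \frac1K\sum_{i,k}c_{i,k}|w_i-w_k|_2\le\sqrt{6\gamma\delta}.\tag{10}$$
The second bound uses Cauchy–Schwarz and $\sum_kc_{i,k}\le1/2$.

*Step 3: rounding.* The candidate $s_i$ has law $w_i$, so $\mathbb E\frac1K\sum_ie_{i,s_i}\le3\delta$. If $s_i\ne s_k$, then $y$ lies between two corresponding cumulative sums of $w_i$ and $w_k$. Thus
$$\mathbb P(s_i\ne s_k)\le N^{3/2}|w_i-w_k|_2.$$

Given $y$, the difference $|P_i(\mathbf x^*)-P_i^{s_i}|$ is at most the probability that $i$ meets a rival who selected a different candidate. By (1) and Markov's inequality, $\mathbb P(|\mathcal R_i|>n/\delta)\le\delta$. Therefore
$$|P_i(\mathbf x^*)-P_i^{s_i}|\le\delta+2^{n/\delta}\sum_kc_{i,k}\mathbf 1\{s_k\ne s_i\}.$$
By (10) and the choice of $\gamma$, the expectation of the right side, averaged over $i$, is at most
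$$\delta+2^{n/\delta}N^{3/2}\sqrt{6\gamma\delta}=2\delta.$$
Adding the bound on $e_{i,s_i}=|P_i^{s_i}-p_i^{s_i}|$ gives $5\delta$. ∎

## References

Afiouni, S., and C. Kroer (2026). Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388.

Balseiro, S. R., O. Besbes, and G. Y. Weintraub (2015). Repeated auctions with budgets in ad exchanges: Approximations and design. *Management Science* 61(4).

Balseiro, S. R., and Y. Gur (2019). Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9), 3952–3968.

Beck, A., and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2(1).

Chen, X., C. Kroer, and R. Kumar (2021). The complexity of pacing for second-price auctions. *ACM Conference on Economics and Computation*.

Chen, Z., C. Wang, Q. Wang, Y. Pan, Z. Shi, Z. Cai, Y. Ren, Z. Zhu, and X. Deng (2022). Dynamic budget throttling in repeated second-price auctions. arXiv:2207.04690.

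Conitzer, V., C. Kroer, E. Sodomka, and N. E. Stier-Moses (2022). Multiplicative pacing equilibria in auction markets. *Operations Research* 70(2).

Cummings, R., M. Kearns, A. Roth, and Z. S. Wu (2014). Privacy and truthful equilibrium selection for aggregative games. arXiv:1407.7740.

Fikioris, G., R. Kleinberg, Y. Kolumbus, Y. Mansour, and É. Tardos (2026a). Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916.

Fikioris, G., B. Sivan, and É. Tardos (2026b). Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517.

Foster, D. P., and H. P. Young (2006). Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics* 1(3).

Gaitonde, J., Y. Li, B. Light, B. Lucier, and A. Slivkins (2022). Budget pacing in repeated auctions: Regret and efficiency without convergence. arXiv:2205.08674.

Graham, C., and S. Méléard (1997). Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Annals of Probability* 25(1).

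Kearns, M., M. Pai, A. Roth, and J. Ullman (2012). Mechanism design in large games: Incentives and privacy. arXiv:1207.4084.

Kleinberg, J., and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49(5).

Milionis, J., C. Papadimitriou, G. Piliouras, and K. Spendlove (2022). Nash, Conley, and computation: Impossibility and incompleteness in game dynamics. arXiv:2203.14129.

Nedić, A., and A. Ozdaglar (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control* 54(1).

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Z., R. Kumar, and C. Kroer (2026). Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.
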